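# Spurious Modes in Kernel Smoothing of Ranked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates on rankings are used to locate modes that a unimodal model would miss. We ask how many modes the smoothing itself can create. For the Mallows kernel estimator with inverse scale $c$, a sample of $m\le 1+e^c$ full or partial rankings creates none. For a fixed number of random full rankings of $n$ items, the number of modes is, with high probability, either exactly $m$ or $n!\,e^{-In+o(n)}$, where $I$ is a minimum of mutual informations. The signs of the observed permutations decide which case occurs, and the second always occurs when $m>2e^c$. We also bound the number of modes of arbitrary samples. For $c<\log 2$, three rankings can produce $n!/2^{n+o(n)}$ modes, and no sample of subexponentially many full rankings exceeds this rate.

**Keywords:** ranked data, kernel smoothing, Mallows model, local modes, Hamiltonian paths

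## 1. Introduction

Suppose that three rankers order four items as

$$2|1|3|4,\qquad 1|3|2|4,\qquad 1|2|4|3 .$$

The estimator $\hat p$ of Lebanon and Mao (2008) averages Mallows kernels with inverse scale $c$ centered at these observations. Up to a common factor, it assigns $1+2e^{-2c}$ to each observation and $3e^{-c}$ to $1|2|3|4$. For $c<\log 2$ it therefore has a mode at a ranking that nobody reported. Lebanon and Mao propose the modes of $\hat p$ as an exploratory tool, and use them to find structure that a single Mallows model misses. It is natural to ask when unreported modes appear and how many there can be.

The corresponding question for Gaussian kernels is well studied (Carreira-Perpiñán and Williams, 2003; Edelsbrunner et al., 2013; Améndola et al., 2020), and we borrow from that literature the term *ghost mode*. Three Gaussian kernels with a common covariance have at most four modes in any dimension (Okahara and Kobayashi, 2026). On rankings, Meilă and Bao (2008) use the Mallows kernel for mean-shift clustering, while work on Mallows mixtures concentrates on recovering the components (Liu and Moitra, 2018; Mao and Wu, 2022). We know of no earlier threshold for ghost modes in this setting, nor of a count of them.

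The closest earlier ideas come from voting theory. Dwork et al. (2001) relate local optima of the Kemeny score to Hamiltonian paths of the majority relation. Greenberg (1979) and Nakamura (1979) determine when a supermajority relation can have cycles. Both ideas enter Sections 2 and 3. The new difficulty is that the kernel weights each ranker exponentially in the distance to the point being examined. These distances are of order $n^2$, and at a ghost mode the smallest of them must agree to within a constant.

Our results are as follows.

(1) If $m\le 1+e^c$, no sample of full or partial rankings has a ghost mode. This threshold is sharp (Proposition 2).

(2) For random full rankings, ghost modes exist with high probability exactly when $a+be^{-c}>1+e^c$, where $a\ge b$ count the observations of the two signs. There are then $n!\,e^{-In+o(n)}$ of them, and we give a variational formula for $I$. This is the main result (Proposition 4).

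(3) For uniformly random rankings, $n!\,e^{-O(n)}$ ghost modes persist up to sample size $\exp(n/\log^9 n)$ (Corollary 2).

(4) The largest possible number of modes is $n!/2^{n+o(n)}$ when $c<\log 2$ and $3\le m\le e^{o(n)}$. For larger $c$ we determine the base of the exponential up to a constant factor (Proposition 10).

We first describe modes combinatorially and derive the thresholds. We then count the modes of random samples, and finish with arbitrary samples.

## 2. Modes and Hamiltonian Paths

Let $d$ be Kendall's tau on the symmetric group $\mathfrak S_n$, and fix $c>0$. Logarithms are natural. A partial ranking is an ordered partition of the items, identified with the coset $\mathfrak S_\gamma\pi$ of full rankings that refine it. The estimator is

$$\hat p(\pi)=\frac1{m\,\psi(c)}\sum_{i=1}^m\frac1{|\mathfrak S_{\gamma_i}|}\sum_{\tau\in\mathfrak S_{\gamma_i}\pi_i}e^{-c\,d(\pi,\tau)},$$

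where $\psi(c)$ is the Mallows normalization term.

Observation $i$ *supports* an ordered pair $(x,y)$ if it strictly prefers $x$ to $y$, and *opposes* it if it strictly prefers $y$ to $x$. Let $d_i(\pi)$ count the pairs, ordered as in $\pi$, that observation $i$ opposes. For a full ranking this is $d(\pi,\pi_i)$. Summing over the orders within each compartment gives a factor that does not depend on $\pi$ (Lebanon and Mao, 2008, Corollary 2). Hence

$$\hat p(\pi)=\sum_{i=1}^m w_i(\pi),\qquad w_i(\pi)=\kappa_i\,e^{-c\,d_i(\pi)}, \tag{1}$$

where $\kappa_i>0$ is the same for observations of the same type.

**Definition 1** *A permutation $\pi$ is a mode if $\hat p(\pi)>\hat p(\sigma)$ whenever $d(\pi,\sigma)=1$. It is a ghost mode if, in addition, it refines no observation.*

For positive weights $w=(w_1,\dots,w_m)$, let $D_w$ be the digraph on the items in which $(x,y)$ is an arc when

$$\sum_{i\text{ supports }(x,y)}w_i\;>\;e^c\sum_{i\text{ opposes }(x,y)}w_i. \tag{2}$$

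Given a digraph and an ordering of some items, a *break* is a consecutive pair that is not an arc. A Hamiltonian path is an ordering of all the items with no breaks. Throughout, $g=\lfloor e^c\rfloor+2$ is the least integer exceeding $1+e^c$.

**Proposition 1** *A permutation $\pi$ is a mode if and only if it is a Hamiltonian path of $D_{w(\pi)}$. Every directed cycle of any $D_w$ has at least $g$ arcs.*

**Proof** Let $S$ and $O$ be the total weights supporting and opposing a consecutive pair of $\pi$. By (1), transposing the pair changes $\hat p$ by

$$(e^{-c}-1)S+(e^c-1)O=(1-e^{-c})(e^cO-S).$$

This is negative exactly when (2) holds.

Now let $S$ and $O$ be these weights summed over the $k$ arcs of a cycle. An observation that supports one of the arcs must oppose another. Thus $e^cO<S\le(k-1)O$, which gives $k>1+e^c$. ■

## 3. Two Thresholds

The first threshold involves only the sample size.

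**Proposition 2** *If $m\le 1+e^c$, there are no ghost modes. There are then at most $m!$ modes, and at most $m$ if the observations are full rankings. If $1+e^c<m<n$, some sample of $m$ full rankings has a ghost mode that is more probable under $\hat p$ than every observation.*

**Proof** Let $m\le1+e^c$, let $\pi$ be a mode, and sort the observations by decreasing $w_i(\pi)$. Each consecutive pair of $\pi$ is supported by some observation. Consider the first observation $i$ that does not tie the pair. If it opposed the pair, we would have $S\le(m-1)w_i\le e^cO$, contradicting (2).

So $\pi$ is obtained from the first observation by breaking its ties with the second, the remaining ties with the third, and so on. It refines the first observation and is determined by the order of the observations.

For the converse, obtain the observations from a fixed $\pi$ by $m$ different adjacent transpositions. Each consecutive pair of $\pi$ is opposed at most once and $m-1>e^c$, so $\pi$ is a mode. With $q=e^{-c}$, its excess over each observation is proportional to

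$$mq-1-(m-1)q^2=(1-q)\big((m-1)q-1\big)>0.\qquad ■$$

The second threshold arises because the weights in (1) lie in a geometric progression. Call $w$ *veto-free* if

$$(1+e^c)\max_i w_i<\sum_i w_i. \tag{3}$$

For full rankings, (3) guarantees that every pair opposed by at most one observation is an arc of $D_w$.

**Proposition 3** *Suppose the observations are full rankings, $a$ of one sign and $b\le a$ of the other. If $\pi$ is a ghost mode, then $w(\pi)$ is veto-free and*

$$a+be^{-c}>1+e^c. \tag{4}$$

**Proof** Let $w_i(\pi)$ be the largest weight. Since $\pi\ne\pi_i$, observation $i$ opposes a consecutive pair of $\pi$. Applying (2) to this pair gives (3).

We have $(-1)^{d(\pi,\pi_j)}=\operatorname{sgn}(\pi)\operatorname{sgn}(\pi_j)$. An observation whose sign differs from that of $\pi_i$ therefore has weight at most $e^{-c}w_i$. Hence $\sum_jw_j\le(a+be^{-c})w_i$, and (4) follows from (3). ■

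## 4. The Number of Modes of a Random Sample

We now show that for random data the necessary condition (4) is also sufficient.

Fix $m$ and a density $f$ on $[0,1]^m$ with $1/F\le f\le F$ for some constant $F$. Give the items independent score vectors with density $f$, and let $\pi_i$ list them by increasing $i$-th score. The case $f\equiv1$ gives independent uniform rankings, and other choices allow correlated rankers. We identify each item with its score vector. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$.

For $\ell\in\mathbb Z^m$, condition (2) with $w_i=e^{-c\ell_i}$ defines a set $D(\ell)$ of pairs of score vectors. We call $\ell$ veto-free if these weights are. Membership in $D(\ell)$ depends only on the $m$ coordinatewise comparisons. Hence only finitely many such sets occur, and each has a boundary of measure zero.

**Definition 2** *Let $I(D)$ be the infimum of the mutual information between random vectors $X$ and $Y$ that both have density $f$ and satisfy $(X,Y)\in D$ almost surely. For $\eta\in\{\pm1\}^m$ put*

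$$I_\eta=\min\big\{I(D(\ell)):\ \ell\text{ is veto-free and }(-1)^{\ell_i}=\eta_i\text{ for all }i\big\}.$$

If the signs $\eta$ satisfy (4), such an $\ell$ exists: take it constant on the larger sign class and greater by one on the other.

**Proposition 4** *If $\eta$ satisfies (4), then $\log2\le I_\eta<\infty$. For every $\delta>0$, the following holds whp, with $\eta$ the sign vector of the sample.*

*(a) If (4) fails, the modes of $\hat p$ are exactly the $m$ observations.*

*(b) If (4) holds, the number of modes lies between $n!\,e^{-(I_\eta+\delta)n}$ and $n!\,e^{-(I_\eta-\delta)n}$.*

The signs of independent uniform rankings are independent fair coins, which gives the following.

**Corollary 1** *For $m$ independent uniform rankings, the probability that a ghost mode exists converges to*

$$\Pr\big\{\max(B,m-B)+e^{-c}\min(B,m-B)>1+e^c\big\},\qquad B\sim\operatorname{Bin}(m,1/2).$$

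*This limit is $0$ for $m\le1+e^c$ and $1$ for $m>2e^c$.*

For three rankings the limit is $1$ if $e^c<(1+\sqrt5)/2$, is $1/4$ if $(1+\sqrt5)/2\le e^c<2$, and is $0$ if $e^c\ge2$. For $c=2$, a value used by Lebanon and Mao, it is $0$ for $m\le8$, is $1/256$ for $m=9$, and is $1$ for $m\ge15$.

The proof of Proposition 4 has two parts. The first uses the method of types (Csiszár, 1998). Related entropy formulas for permutations appear in Mukherjee (2016).

**Proposition 5** *Let $D=D(\ell)$, let $I'$ be a real number, and let $\varepsilon>0$.*

*(a) If $I'<I(D)$, then whp the items have at most $n!\,e^{-I'n}$ orderings with no breaks in $D$.*

*(b) If $I'>I(D)$, then whp they have at least $n!\,e^{-I'n}$ orderings with at most $\varepsilon n$ breaks.*

**Proof** Divide $[0,1]^m$ into cubes of side $1/h$, and let $\nu$ be the vector of their probabilities under $f$. Whp the cubes contain $n\nu+o(n)$ items. An ordering of the items defines a word whose letters are cubes. Each word with the correct letter counts comes from $n!\,e^{-nH(\nu)+o(n)}$ orderings, where $H$ is entropy.

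For a distribution $q$ on pairs of cubes, let $H_2(q)$ be the conditional entropy of the second cube given the first. When both marginals are $\nu$, the mutual information of $q$ is $H(\nu)-H_2(q)$.

(a) A word with transition frequencies $q$ has probability $e^{-(n-1)H_2(q)}$, given its first letter, under the Markov chain defined by $q$. So there are at most $h^me^{nH_2(q)}$ such words. Only polynomially many $q$ occur. By compactness, the number of Hamiltonian paths is at most $n!\,e^{-nI_h+o(n)}$. Here $I_h$ is the least mutual information of a $q$ with marginals $\nu$ that is supported on pairs of cubes meeting $D$. If there is no such $q$, there are no paths for large $n$.

Spread a minimizing $q$ over each pair of cubes in proportion to $f\otimes f$. This gives a coupling of $f$ with itself that has mutual information $I_h$. Suppose $\liminf_h I_h<\infty$. By lower semicontinuity of relative entropy, some weak limit of these couplings has mutual information at most $\liminf_h I_h$. This limit is absolutely continuous and supported on the closure of $D$, so it is concentrated on $D$. Thus $\liminf_h I_h\ge I(D)$, and it suffices to take $h$ large.

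(b) Take a coupling on $D$ with mutual information less than $I'$, and let $q$ be the induced law on pairs of cubes. Discretizing does not increase mutual information. For large $h$, pairs of cubes that share a coordinate interval have $q$-mass below $\varepsilon/4$. All other pairs of positive mass lie in $D$. Mix $q$ with a fraction $\varepsilon/4$ of $\nu\otimes\nu$. This makes $q$ positive and, by convexity, does not increase its mutual information.

By the law of large numbers for the chain defined by $q$, there are at least $e^{nH_2(q)-o(n)}$ words with transition frequencies $q+o(1)$. Changing $o(n)$ letters corrects their letter counts, and this operation is at most $e^{o(n)}$-to-one. The corresponding orderings have at most $\varepsilon n$ breaks. ■

The second part removes the breaks and makes the kernel weights exactly right. Put $s=\lfloor n/\log^2n\rfloor$.

**Proposition 6** *Let $\ell$ be veto-free and $D=D(\ell)$. Then $I(D)<\infty$, and for every $\delta>0$ the following holds whp. If $\operatorname{sgn}(\pi_i)=(-1)^{\ell_i}$ for all $i$, then at least $n!\,e^{-(I(D)+\delta)n}$ Hamiltonian paths $\pi$ of $D$ satisfy*

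$$d_1(\pi)-\ell_1=\dots=d_m(\pi)-\ell_m,\qquad \max_i d_i(\pi)\le \frac{n^2}4-\frac{s^2}5. \tag{5}$$

We prove this in Section 5.

**Proof of Proposition 4** No pair belongs to $D(\ell)$ together with its reverse. So $D(\ell)$ has $f\otimes f$-measure at most $1/2$, and $I(D(\ell))\ge\log2$. Finiteness is part of Proposition 6.

The distances between observations tend to infinity in probability. Hence whp $w_i(\pi_i)$ dominates all other weights at $\pi_i$, and each observation is a mode. Proposition 3 now gives (a).

If $\pi$ is a ghost mode, then one of the vectors $(d_i(\pi))_i$ and $(d_i(\pi)+1)_i$ is an $\ell$ allowed in the definition of $I_\eta$, and $\pi$ is a Hamiltonian path of $D(\ell)$. Summing Proposition 5(a) over the finitely many possible sets $D(\ell)$ gives the upper bound in (b).

For the lower bound, apply Proposition 6 to a minimizing $\ell$ for each sign vector satisfying (4). By (5), each resulting path has $D_{w(\pi)}=D(\ell)$, so it is a mode. ■

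The inequality in (5) shows that these modes survive a large amount of further data.

**Corollary 2** *If $2e^c<m\le\exp(n/\log^9n)$, then whp a sample of $m$ independent uniform rankings has at least $n!\,e^{-O(n)}$ ghost modes.*

**Proof** The first $\lfloor2e^c\rfloor+1$ observations satisfy (4). Condition on them, and take the $n!\,e^{-O(n)}$ modes supplied by Proposition 6.

The distance from a fixed permutation to a uniform one is a sum of independent variables, uniform on $\{0,\dots,j\}$ for $j<n$. By Hoeffding's inequality, it is less than $n^2/4-s^2/10$ with probability $\exp(-\Omega(n/\log^8n))$. By a union bound and Markov's inequality, whp at least half of our modes are at distance at least $n^2/4-s^2/10$ from all remaining observations.

At such a mode, the remaining observations have total weight at most $me^{-cs^2/10}=o(1)$ times that of the first. This does not affect the finitely many strict inequalities (2) that define $D(\ell)$. At most $m$ of the modes are observations. ■

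## 5. Constructing the Modes

This section proves Proposition 6. Fix a veto-free $\ell$ and put $D=D(\ell)$. Then $m\ge3$, and $(x,y)$ is an arc whenever $x_i<y_i$ for all but at most one $i$. Constants denoted by $C$ depend only on $m$ and $F$.

We begin by showing that every set of items has many orderings with few breaks.

**Proposition 7** *For each $\varepsilon>0$, whp every set $B$ of items has at least $n^{|B|}\exp(-C\sqrt{|B|n})$ orderings with at most $\varepsilon n$ breaks.*

**Proof** Subdivide the unit cube recursively, each cube having $\Gamma=m^m$ congruent children indexed by $\{0,\dots,m-1\}^m$. Whp, for all $h$ up to any fixed depth, each cube of depth $h$ contains at most $2Fn\Gamma^{-h}$ items.

Suppose $|B|=tn$ with $t\ge\varepsilon/2$. Start at the unit cube, and stop if every child contains at least a fraction $1/(2\Gamma)$ of the items of $B$ in the current cube. Otherwise some child contains a fraction at least $(1+1/(2\Gamma))/\Gamma$, and we move to it. The bound on the number of items per cube forces a stop at depth $O(\log(2F/t))$. Every child of the final cube then contains at least $u=\lceil n(t/2F)^C\rceil$ items of $B$.

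Consider the $m$ children with indices $((i+j)\bmod m)_{i=1}^m$, for $j=0,\dots,m-1$. From each to the next, cyclically, all coordinates but one increase. Take $u$ items of $B$ from each. Visiting these children cyclically gives at least $(u!)^m\ge(u/e)^{mu}$ paths on the chosen items.

Remove these items and repeat until fewer than $\varepsilon n/2$ remain. This takes a bounded number of rounds. Concatenate the paths and append the remaining items in any order. The result has at most $\varepsilon n$ breaks, and the number of results is at least

$$\prod_{j=1}^{|B|}\frac ne\Big(\frac j{2Fn}\Big)^{C}\ \ge\ n^{|B|}\exp\Big(-O\Big(|B|\log\frac{en}{|B|}\Big)\Big).$$

The claim follows since $\log(ex)\le2\sqrt x$ for $x\ge1$. ■

Items near a corner of the unit cube may have few neighbors in $D$, so joining paths calls for a partition that is finer near the boundary. Divide $(0,1)$ into consecutive intervals $J_k$, $k\in\mathbb Z$, of lengths $2^{-|k|}/3$, arranged in increasing order. For $\mathbf k\in\mathbb Z^m$, *cell* $\mathbf k$ is $\prod_iJ_{k_i}$. Its *norm* is $|\mathbf k|=\sum_i|k_i|$, and its volume is $3^{-m}2^{-|\mathbf k|}$. The norm of an item is that of its cell.

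Write $\mathbf k\Rightarrow\mathbf l$ if $k_i<l_i$ for all but at most one $i$. In that case every item of cell $\mathbf k$ has an arc to every item of cell $\mathbf l$.

From any cell $\mathbf k$ there is a *route* of $m$ steps to cell $\mathbf 0$. List the coordinates, starting with one of largest absolute value. At step $t$, set the $t$-th listed coordinate to $t-m$ and add one to all the others. Every cell on the route after $\mathbf k$ has norm at most

$$(1-1/m)|\mathbf k|+m^2. \tag{6}$$

Negating and reversing the route from $-\mathbf k$ gives a route from $\mathbf 0$ to $\mathbf k$ with the same bound.

**Definition 3** *A loop is a path of $D$ that starts in cell $\mathbf 0$ and ends in a cell $\mathbf k\Rightarrow\mathbf 0$. An ordering is looped if it is a concatenation of loops with at most $\sqrt n$ items each.*

Disjoint loops can be concatenated in any order without creating a break. Any path becomes a loop when we attach one item from each further cell of the routes at its two ends. This uses fewer than $2m$ extra items.

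Some special loops will serve to adjust the distances $d_i$. Choose disjoint intervals $H_1,\dots,H_m\subset J_0$. Let $X_i$ be a set of $s$ items whose $i$-th coordinate is in the lower half of $H_i$ and whose other coordinates are in the upper half of $H_i$. Let $Y_i$ be a set of $s$ items with the halves interchanged.

Define $\mathbf z^t$ by $z^t_j=((j+t)\bmod m)-(j\bmod m)$. Then

$$\mathbf 0=\mathbf z^0\Rightarrow\mathbf z^1\Rightarrow\dots\Rightarrow\mathbf z^m=\mathbf 0,$$

and $\mathbf z^t$ has no zero coordinate for $0<t<m$. Follow each item of each $X_i\cup Y_i$ by new items from the cells $\mathbf z^1,\dots,\mathbf z^{m-1}$. We call the resulting $2ms$ loops *steering loops*, and all items outside them *ordinary*.

The next proof uses the absorbing method of Rödl et al. (2006).

**Proposition 8** *For each $\alpha\in(0,1/2)$ there is $\varepsilon>0$ for which the following holds whp. Let $R$ consist of the items with labels at most $\alpha n$, and let $Z$ be the number of orderings of the other items with at most $\varepsilon n$ breaks. Steering loops can be chosen in $R$ so that the ordinary items have at least $Z\,n^{|R|}e^{-C\sqrt\alpha\,n}$ looped orderings.*

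**Proof** Put $\theta=1-1/(4m)$, and let $\mathbf k(x)$ be the cell of item $x$. The variable $2^{\theta|\mathbf k(x)|}$ has finite mean, so whp

$$\sum_x2^{\theta|\mathbf k(x)|}\le C_0n \tag{7}$$

for a constant $C_0=C_0(m,F)$. In particular, at most $C_0n2^{-\theta r}$ items have norm at least $r$.

By Chernoff's bound, whp every cell with $|\mathbf k|\le(1-\frac1{2m})\log_2n$ contains at least $2\lambda n2^{-|\mathbf k|}$ items of $R$, where $\lambda=\alpha3^{-m}/(4F)$. By (6) and (7), for large $n$ this covers every cell needed to attach a route to any item. Fix an integer $K\ge m^3$ such that

$$2mC_0\,2^{-\theta r}<\lambda\,2^{-(1-1/m)r-m^2}\qquad\text{for all }r>K. \tag{8}$$

We set aside three disjoint structures in $R$:

- the steering loops, which use $o(n)$ items;
- a *stock* of $\lceil6m\varepsilon n\rceil$ items from each cell of norm at most $K$;
- one *absorber* for each stock item. An absorber is a loop made by attaching routes to a two-item path from cell $-(K+1)\mathbf 1$ to cell $(K+1)\mathbf 1$.

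Any item of norm at most $K$ can be inserted between the two central items of an absorber. The three structures meet only finitely many cells. For small $\varepsilon$ they therefore exist whp, and they leave at least $\lambda n2^{-|\mathbf k|}$ unused items of $R$ in each of the cells above.

Now take one of the $Z$ orderings $\sigma$. Cut it at its breaks, and then into pieces of at most $\sqrt n/2$ items. We build a looped ordering in three steps, making all unspecified choices by a fixed rule.

*Step 1.* Go through the items of norm greater than $K$ in order of decreasing norm. If the item is an end of a piece, attach the route for that end, using unused items of $R$. If it is an unused item of $R$, attach both routes and make it a loop.

When an item of norm $r$ is treated, the cells required have norm less than $r$, since $r>m^3$. None of their items has been treated yet, and the total demand for route items so far is at most $2mC_0n2^{-\theta r}$. By (6) and (8), unused items are available.

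*Step 2.* Let $B$ be the set of items of $R$ that have been neither used nor set aside. All have norm at most $K$. Choose one of the orderings $\sigma'$ of $B$ given by Proposition 7, and cut it into pieces in the same way. Together $\sigma$ and $\sigma'$ have at most $3\varepsilon n$ pieces.

Every end that still lacks a route has norm at most $K$, and by (6) so do the cells of its route. Attach these routes using the stock. Insert the remaining stock items into distinct absorbers.

*Step 3.* The ordinary items are now partitioned into loops with at most $\sqrt n$ items each. Concatenate these loops, keeping the pieces of $\sigma$ and of $\sigma'$ in their original orders.

Let $T$ be the set of ordinary items in $R\setminus B$. Every consecutive pair that involves an item of $T$ follows the relation $\Rightarrow$. We may therefore permute the items of $T$ within their cells, and the ordering remains looped.

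Different choices give different results. Restricting the result to the items outside $R$ recovers $\sigma$, and hence $B$ and $T$. Restricting it to $B$ recovers $\sigma'$, and the permutation of $T$ is then determined.

It remains to count. Let $T_{\mathbf k}$ be the number of items of $T$ in cell $\mathbf k$. A multinomial probability is at most one, so

$$\prod_{\mathbf k}T_{\mathbf k}!\ \ge\ |T|!\prod_{x\in T}3^{-m}2^{-|\mathbf k(x)|}\ \ge\ n^{|T|}e^{-C\sqrt\alpha\,n}.$$

The second inequality uses $|T|\le\alpha n$, the Cauchy–Schwarz inequality, and the bound $\sum_x|\mathbf k(x)|^2=O(n)$ from (7). There are at least $n^{|B|}e^{-C\sqrt\alpha\,n}$ choices of $\sigma'$. Finally, $|B|+|T|=|R|-O(s)$ and $n^{O(s)}=e^{o(n)}$. ■

Shuffling the loops makes the distances nearly equal, and the steering loops then make their differences exact.

**Proposition 9** *Suppose that $\operatorname{sgn}(\pi_i)=(-1)^{\ell_i}$ for all $i$ and that $n$ is large. Then at least half of the looped orderings of the ordinary items extend, by inserting the steering items, to Hamiltonian paths satisfying (5).*

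**Proof** Cut a looped ordering at every step from a cell $\mathbf k\Rightarrow\mathbf 0$ to cell $\mathbf 0$. The parts are loops with at most $\sqrt n$ items. Permuting them gives another looped ordering with the same parts. It suffices to prove the claim for the orderings with one given set of parts.

Give these loops independent uniform times in $[0,1]$ and list them by time. Order the steering loops by further independent uniform variables, and insert them as a single block at time $1/2$.

Two items in different loops appear in either order with probability $1/2$. Hence $\mathsf E\,d_i=n^2/4+O(n^{3/2})$. Changing the variable of a loop with $L$ items changes $d_i$ by at most $Ln$. The Efron–Stein inequality gives $\mathsf{Var}\,d_i\le n^2\sum L^2\le n^{7/2}$.

Let $t_i$ count the pairs in which an item of $Y_i$ precedes an item of $X_i$. In the same way, $\mathsf E\,t_i=s^2/2$ and $\mathsf{Var}\,t_i=O(s^3)$. By Chebyshev's inequality, with probability at least $1/2$ we have

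$$|d_i-n^2/4|\le n^{1.8},\qquad |t_i-s^2/2|\le n^{1.8}\qquad\text{for all }i. \tag{9}$$

The order of the ordinary loops is uniform, so at least half of these orders have an extension satisfying (9). Fix such an extension.

Rearrange $X_i\cup Y_i$ among its own positions, preserving the order within $X_i$ and within $Y_i$. This creates no break, and $t_i$ can be given any integer value from $0$ to $s^2$. No other steering item has a coordinate in $H_i$, and no ordinary item lies inside the steering block. The distances therefore change only through pairs in $X_i\times Y_i$.

Ranker $i$ prefers $X_i$ to $Y_i$, and all other rankers prefer $Y_i$ to $X_i$. Increasing each $t_j$ by $\Delta_j$ thus replaces $d_i$ by

$$d_i+2\Delta_i-\sum_j\Delta_j .$$

By the assumption on signs, the integers $d_i-\ell_i$ all have the same parity. Choose an integer $h$ of that parity within distance one of $n^2/4+s^2/2$, and put $\Delta_i=(h+\ell_i-d_i)/2$. By (9), $\Delta_i=s^2/4+O(n^{1.8})$, so these changes are feasible. The new distances are

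$$\ell_i+h-\sum_j\Delta_j=\frac{n^2}4-\frac{(m-2)s^2}4+O(n^{1.8}).$$

Since $m\ge3$, they satisfy (5). ■

**Proof of Proposition 6** Apply Proposition 8 with $\alpha=1/4$, bounding $Z$ by Proposition 7. Appending the steering loops shows that whp $D$ has at least $n!\,e^{-O(n)}$ Hamiltonian paths. By Proposition 5(a), $I(D)<\infty$.

Now let $\alpha$ be small. The items outside $R$ are themselves an independent sample from $f$. By Proposition 5(b), whp

$$Z\ge(n-|R|)!\,e^{-(I(D)+\delta/2)n}.$$

Since $(n-|R|)!\,n^{|R|}\ge n!$, Propositions 8 and 9 give at least $\frac12n!\exp\big(-(I(D)+\delta/2+C\sqrt\alpha)n\big)$ paths satisfying (5). Choose $\alpha$ with $C\sqrt\alpha<\delta/2$. ■

## 6. The Largest Possible Number of Modes

Let $M(n,m)$ be the largest number of modes over all samples of at most $m$ full rankings. Define

$$\beta_-=\begin{cases}1/2,&c<\log2,\\[2pt] 1/(g\log2),&c\ge\log2,\end{cases}\qquad\qquad \beta_+=\min\Big\{\frac12,\ \frac2{\lceil e^c\rceil+1}\Big\}.$$

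These agree for $c<\log2$, and their ratio tends to $2\log2<1.39$ as $c\to\infty$.

**Proposition 10** *If $1+e^c<m\le e^{o(n)}$, then*

$$n!\,\beta_-^{\,n}\,e^{-o(n)}\le M(n,m)\le n!\,\beta_+^{\,n}\,e^{o(n)}.$$

*The upper bound also holds for samples of $o(n/\log n)$ partial rankings of arbitrary types.*

**Proof** *Lower bound.* We use $g$ rankers and $\ell=0$, which is veto-free. Suppose we have $g$ rankings of $N$ classes, and a doubly stochastic matrix $P$ supported on pairs of distinct classes that at most one ranking opposes. Let $H$ be the average entropy of the rows of $P$.

Assign to each class the grid cube of side $1/N$ whose position is given by the $g$ ranks of the class. Let $f_0$ be uniform on the union of these cubes. Then $P$ defines a coupling of $f_0$ with itself on $D(0)$, with mutual information $\log N-H$.

By Proposition 6, the uniform density also has a coupling on $D(0)$ with finite mutual information. Mix the two couplings with weights $1-\delta$ and $\delta$. The mutual information of a mixture is at most the weighted average of the mutual informations plus the entropy of the weights. For $f=(1-\delta)f_0+\delta$ we obtain

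$$I(D(0))\le\log N-H+o(1)\qquad\text{as }\delta\to0.$$

This $f$ is constant on grid cubes. Given the cubes of all items, exchanging the $i$-th scores of two items in the same cube preserves the distribution and changes the sign of $\pi_i$ alone. So for large $n$ all signs are positive with probability $2^{-g}$. Proposition 4 now gives

$$M(n,g)\ge n!\,(e^H/N)^n e^{-o(n)}.$$

For $g=3$, take the classes $0,\dots,2k-1$. The first ranking lists them in order, the second lists them cyclically starting from $k$, and the third lists them by decreasing residue modulo $k$. Let $P$ move from $u$ to $u+j \bmod 2k$, with $j$ uniform on $\{1,\dots,k-1\}$. If the residue modulo $k$ increases, only the third ranking opposes the move. Otherwise exactly one of the first two does, and the third does not. Here $e^H/N=(k-1)/(2k)\to1/2$.

For general $g$ we use a cycle of transitive tournaments, a digraph that Hompe introduced for another purpose (see Aharoni et al., 2023). The classes are $(j,t)\in\mathbb Z_g\times\{1,\dots,k\}$. Ranking $i$ lists the groups $j=i,i+1,\dots,i-1$, each by increasing $t$.

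Put $r=2^{1/k}$. Let $P$ move from $(j,t)$ to $(j',t')$ with probability $(r-1)r^{t-t'}$ whenever $j'=j+1$, or $j'=j$ and $t'>t$. Each such move is opposed at most once. Summing geometric series, the row sums are $(1-r^t/2)+r^t/2$ and the column sums are $(1-r^{1-t'})+r^{1-t'}$, so $P$ is doubly stochastic. The average of $t-t'$ is then zero, and $H=-\log(r-1)$. Thus

$$e^H/N=\frac1{gk(2^{1/k}-1)}\longrightarrow\frac1{g\log2}.$$

*Upper bound.* Put $h=\lceil e^c\rceil\ge2$. We first show that an $n$-vertex digraph with no cycle of length at most $h$ has spectral radius $\rho\le\beta_+n$. Its adjacency matrix $A$ satisfies $\rho\le\|A+A^\top\|/2\le n/2$.

For the other bound we use a theorem of Aharoni et al. (2023), in the weighted form given by Ai et al. (2026, Lemma 3.6). It states that if a digraph has no sinks and has positive vertex weights $\nu$, then its shortest cycle has length at most $2\sum_x\nu(x)/\nu(N^+(x))$, where $N^+(x)$ is the set of out-neighbors of $x$. If $\rho>0$, apply this to a strong component of spectral radius $\rho$, with $\nu$ its Perron vector. It gives $h+1\le2n/\rho$.

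By Proposition 11 in Appendix A, such a digraph has at most $n!\,\beta_+^ne^{o(n)}$ orderings with $o(n)$ breaks. It remains to cover all modes by $e^{o(n)}$ such digraphs.

For partial rankings, $D_{w(\pi)}$ is determined by $(d_i(\pi))_i$. This vector takes at most $n^{2m}=e^{o(n)}$ values, and Proposition 1 applies.

For full rankings, let $L\to\infty$ with $L\log m=o(n)$. Given a mode $\pi$, draw $L$ observations independently with probabilities proportional to $w_i(\pi)$. Declare a pair to be an arc if fewer than $L/h$ of the draws oppose it. Each draw opposes an arc of every cycle, so there is no cycle of length at most $h$.

By (2), a draw opposes a given consecutive pair of $\pi$ with probability less than $1/(1+e^c)<1/h$. By Chebyshev's inequality, the expected number of breaks of $\pi$ is $O(n/L)$. So every mode has $O(n/L)$ breaks in one of $m^L=e^{o(n)}$ digraphs. ■

## 7. Discussion

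A ghost mode requires every observation to be outvoted on some adjacent pair. Choosing $c\ge\log(m-1)$ rules this out for any number of items and any types of partial rankings. For the random samples considered here, parity is the only further obstruction. Once (4) holds, the number of modes jumps from $m$ to $n!\,e^{-\Theta(n)}$.

The modes built in Section 5 are far from all observations and have very small probability. They matter as possible stopping points of local search, and they show that the raw number of modes does not measure the number of clusters. Proposition 2 shows that a ghost mode can also be higher than every observation.

Our results have two limits. For $c\ge\log2$, Proposition 10 brackets the worst-case rate without determining it. The score model of Section 4 does not include highly concentrated populations, such as a Mallows distribution with fixed dispersion.

## Appendix A. Counting Orderings by the Spectral Radius

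We use Bregman's (1973) theorem in the following form: an $n\times n$ zero-one matrix with at most $r$ ones per row has permanent at most $(r!)^{n/r}$. By linearity in each row, the same bound holds for matrices with entries in $[0,1]$ and row sums at most the integer $r$. Alon (1990) used Bregman's theorem to count Hamiltonian paths in tournaments. The estimate on matrix powers below is of a kind found in Gil' (2003).

**Proposition 11** *Fix $\beta>0$ and a sequence $b_n=o(n)$. Uniformly over $n$-vertex digraphs with spectral radius at most $\beta n$, the number of orderings with at most $b_n$ breaks is at most $n!\,\beta^ne^{o(n)}$.*

**Proof** Let $A$ be the adjacency matrix and $G=A/n$, so that $G$ has Frobenius norm at most one. Let $U$ be the entrywise absolute value of the strictly upper triangular part of a Schur form of $G$. Let $r_i$ be the Euclidean norm of row $i$ of $U$.

For any vector $v$, the Cauchy–Schwarz inequality gives $|(Uv)_i|^2\le r_i^2\sum_{j>i}|v_j|^2$. Iterating,

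$$\|U^k\|^2\le\sum_{i_1<\dots<i_k}r_{i_1}^2\cdots r_{i_k}^2\le\frac1{k!}.$$

Hence, for every $\varepsilon>0$,

$$\|G^t\|\le\sum_k\binom tk\frac{\beta^{t-k}}{\sqrt{k!}}\le C_\varepsilon(\beta+\varepsilon)^t.$$

The rows of $G$ have Euclidean norm at most $n^{-1/2}$, so the entries of $G^{t+1}\mathbf 1$ are at most $\|G^t\|$. The vector $v=\sum_{t\ge0}(\beta+2\varepsilon)^{-t}G^t\mathbf 1$ therefore satisfies $Gv\le(\beta+2\varepsilon)v$ and $1\le v_x\le V$, where $V$ depends only on $\beta$ and $\varepsilon$.

Take $\varepsilon<1$ and put $\delta=\varepsilon/V$. The matrix with entries $(A_{xy}+\delta)v_y/v_x$ has the same permanent as $(A_{xy}+\delta)$. Its entries are at most $2V$, and its row sums are at most $(\beta+3\varepsilon)n$. Dividing by $2V$ and applying Bregman's theorem and Stirling's formula bounds the permanent by $n!\,(\beta+3\varepsilon)^ne^{o(n)}$.

Closing an ordering with at most $b_n$ breaks into a cycle gives a term of this permanent of size at least $\delta^{b_n+1}=e^{-o(n)}$. Each term arises from at most $n$ orderings. Since $\varepsilon$ is arbitrary, the claim follows. ■
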